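# When Is the Mean of an Adversarially Robust Posterior Robust? A Sharp Threshold at $d=n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially robust posteriors are certified through the risk of a random draw, whereas a Bayesian regression model usually predicts with its posterior mean. We show that the effect of adversarial training on this mean reverses when the number of features $d$ passes the number of samples $n$. First, for every design matrix in the well-specified Gaussian model, we compute the effect exactly to first order in the training radius. Draws always become smaller and more accurate, but the mean shrinks if $d<n$ and expands if $d>n$. Second, for proportional Gaussian designs with any bounded covariance, we prove that every radius shrinks the mean when $d\le n$. Third, when $\gamma=d/n>1$, every normalized radius up to $(\gamma^{3/4}-\gamma^{1/4})/5$ makes the mean strictly worse than the ordinary Bayes mean against attacks of every size. Among ranges valid for all covariances, this one is optimal up to a factor of 15. Finally, appending identically zero features can make the risk of the mean arbitrarily large, while leaving the Bayes mean and the mode of the robust posterior unchanged.

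## 1 Introduction

Adversarial training replaces the loss at each input by its maximum over a ball of radius $\delta$. Sabanayagam et al. (2025) insert this loss into generalized Bayesian inference and obtain a *robust posterior* $q_\delta$ for linear regression. They give PAC-Bayesian certificates for the adversarial risk of a draw $\theta\sim q_\delta$, and report gains over the Bayes posterior $q_0$ on datasets with far more samples than features.

A user of either posterior would normally predict with the model average $x\mapsto x^\top m_\delta$, where $m_\delta$ is the mean of $q_\delta$. An attack of size $\hat\delta$ moves this prediction by $\hat\delta\|m_\delta\|$. By convexity, a certificate for draws also bounds the risk of the mean. It does not say whether $m_\delta$ improves on the Bayes mean $m_0$, which leads to our question:

*When does the robust posterior make the Bayesian prediction less sensitive to attacks, and can it make the prediction worse against all of them?*

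The answer depends only on whether $d$ exceeds $n$. The signal-to-noise ratio, the spectrum and the effective dimension do not move the threshold. Our **contributions**, outlined in Table 1, are the following.

(i) In Section 3, we derive an exact finite-sample formula for the first-order effect of the adversary on the mean. For every design, its sign is that of $d-n$.

(ii) In Section 4, we establish the same threshold at radii of constant normalized size. Below it, every radius shrinks the mean. Above it, the Bayes mean dominates the robust mean over an explicit range of radii, which has the optimal order both as $d/n\downarrow1$ and as $d/n\to\infty$.

(iii) We show that the harm is unbounded, at any signal-to-noise ratio (Theorem 4.4).

| | $d\le n$ | $d>n$ |
|---|---|---|
| Draws, first order, any design | improve (Corollary 3.2) | improve (Corollary 3.2) |
| Mean, first order, any design | shrinks, neutral at $d=n$ (Theorem 3.1) | expands (Theorem 3.1) |
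| Mean, constant radius, Gaussian design | shrinks at every radius (Theorem 4.1) | dominated by Bayes over a range of radii (Theorems 4.2, 4.3) |

*Table 1: The robust posterior compared with the Bayes posterior.*

Section 5 discusses related work and Section 6 concludes. The proofs are in the supplementary material.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\langle\cdot\rangle$ for posterior expectation, and $c=\sqrt{2/\pi}$. The design $X\in\mathbb R^{n\times d}$ has rows $x_i$, the labels are $Y\in\mathbb R^n$, and the residuals are $r_i=y_i-x_i^\top\theta$.

### 2.1 The robust posterior

We choose units in which the noise variance $\sigma^2$ and the prior variance $\sigma_p^2$ equal one. The model is well specified throughout:
$$Y=X\theta^*+\xi,\qquad \theta^*\sim\mathcal N(0,I_d),\quad \xi\sim\mathcal N(0,I_n),$$
with $X,\theta^*,\xi$ independent. Dropping an additive constant, the adversarial negative log-likelihood of sample $i$ is
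$$\ell_i(\theta)=\max_{\|\tilde x-x_i\|\le\delta}\tfrac12(y_i-\tilde x^\top\theta)^2=\tfrac12\big(|r_i|+\delta\|\theta\|\big)^2 .$$
The robust posterior of Sabanayagam et al. (2025) is
$$q_\delta\propto e^{-U},\qquad U(\theta)=\tfrac12\|\theta\|^2+\mathcal L(\theta),\qquad \mathcal L=\sum_{i=1}^n\ell_i .$$
We denote its mean by $m_\delta$ and its covariance by $C_\delta$. At $\delta=0$, these are $C_0=(I+X^\top X)^{-1}$ and $m_0=C_0X^\top Y$.

### 2.2 Log-concavity

Since $\mathcal L$ is convex, $q_\delta$ is the image of $\mathcal N(0,I_d)$ under a 1-Lipschitz map (Caffarelli, 2000). It therefore inherits the Gaussian Poincaré inequality and the transport inequality of Talagrand (1996):
$$\operatorname{Var}_{q_\delta}(f)\le\langle\|\nabla f\|^2\rangle,\qquad \mathcal W_2^2(q',q_\delta)\le2\,\mathrm{KL}(q'\,\|\,q_\delta). \tag{1}$$
Integration by parts gives, for every affine vector field $F$,
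$$\langle F^\top\nabla U\rangle=\operatorname{div}F. \tag{2}$$
Take $F=\theta$ and use $\theta^\top\nabla\mathcal L(\theta)\ge\mathcal L(\theta)-\mathcal L(0)$. This yields
$$\langle\|\theta\|^2+\mathcal L\rangle\le d+\|Y\|^2/2. \tag{3}$$

## 3 The threshold for every design

We begin with the derivative at $\delta=0^+$. Let $c_d=c\,\mathbb E\|\theta^*\|$.

**Theorem 3.1 (First-order effect of the adversary).** *For all $n,d\ge1$ and every fixed $X$,*
$$\partial_\delta\,\mathbb E[m_\delta m_\delta^\top]\Big|_{0}=2c_d\Big(1-\frac nd\Big)C_0(I-C_0),\qquad 
\partial_\delta\,\mathbb E[C_\delta]\Big|_{0}=-c_d\Big(\frac ndC_0^2+C_0(I-C_0)\Big).$$

The matrix $C_0(I-C_0)$ is positive definite on the row space of $X$. The second moment of the mean thus decreases in every direction of this space if $d<n$, and increases in every such direction if $d>n$.

The cause is the cross term $\delta\|\theta\|\sum_i|r_i|$ of the loss. It penalizes parameters and residuals alike, but its effect is shared among $d$ coordinates in one case and $n$ in the other. The two derivatives are exactly those obtained by multiplying the prior precision by $1+c_d\delta\,n/d$ and the noise precision by $1+c_d\delta$. When $d>n$, the net effect is less regularization. Both precisions increase, so the reversal is hidden when one looks at draws.

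**Corollary 3.2 (Draws improve on both sides of the threshold).** *For all $n,d$ and $X$, both $\mathbb E\langle\|\theta\|^2\rangle$ and $\mathbb E\langle\|\theta-\theta^*\|^2\rangle$ have strictly negative derivatives at $\delta=0^+$.*

Both results are proved in Appendix A.

## 4 Standard and Adversarial Risk of the Posterior Mean

**Proportional setting.** Let $d/n\to\gamma\in(0,\infty)$, and let the rows $x_i\sim\mathcal N(0,\Sigma/d)$ be independent. The eigenvalues of $\Sigma$ lie in a fixed interval $[0,K]$. Their empirical distribution converges to a law $H$ that is not concentrated at zero. Singular covariances are allowed.

The training radius is $\delta=\varepsilon/\sqrt d$ with $\varepsilon$ fixed. At this scale, an attack moves the prediction of a prior draw by an amount comparable to the noise. In general units, $\varepsilon=\delta\sigma_p\sqrt d/\sigma$.

**Risk.** Put $S(\theta)=1+(\theta-\theta^*)^\top\Sigma(\theta-\theta^*)/d$. A test residual has law $\mathcal N(0,S(\theta))$, so the expected adversarial loss at test radius $\hat\delta$ is
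$$R_{\hat\delta}(\theta)=\tfrac12\Big(S(\theta)+2c\,\hat\delta\|\theta\|\sqrt{S(\theta)}+\hat\delta^2\|\theta\|^2\Big). \tag{4}$$
The standard risk is $R_0$.

### 4.1 No more features than samples

**Theorem 4.1 (Every radius shrinks the mean).** *Let $\gamma\le1$. For every $H$ and every $\varepsilon>0$, there is $\Delta>0$ such that, with probability tending to one,*
$$\|m_\delta\|^2\le\|m_0\|^2-\Delta d .$$

By (3) and (4), the robust mean then beats the Bayes mean whenever $\hat\delta\sqrt d$ exceeds a constant. The theorem includes $\gamma=1$, where the first-order effect vanishes.

### 4.2 More features than samples

For $\gamma>1$, define $\Gamma=\gamma^{3/4}-\gamma^{1/4}$.

**Theorem 4.2 (The Bayes mean dominates).** *Let $\gamma>1$ and $0<\varepsilon\le\Gamma/5$. For every $H$, there is $\Delta>0$ such that, with probability tending to one,*
$$R_{\hat\delta}(m_\delta)\ \ge\ R_{\hat\delta}(m_0)+\Delta\,(1+d\hat\delta^2)\qquad\text{for all }\hat\delta\ge0 .$$

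Here no accuracy is being traded for robustness. The robust mean loses on clean data, at its own training radius, and at every other radius. For example, take $\sigma_p^2=1/d$ and $\delta=0.1$ as in Sabanayagam et al. (2025), with $\sigma=1$. The theorem then applies whenever $\gamma\ge2.1$.

**Theorem 4.3 (Optimality of the range).** *Let $\gamma>1$ and $\varepsilon\ge3\Gamma$. If $\Sigma=\kappa I$ and $\kappa>0$ is sufficiently small, then the conclusion of Theorem 4.1 holds.*

Hence the largest range $(0,\varepsilon_*)$ on which the Bayes mean dominates for all covariances satisfies $\Gamma/5\le\varepsilon_*\le3\Gamma$.

Because the threshold counts all coordinates, it can be crossed without adding any information. Our last result shows how costly this can be.

**Theorem 4.4 (Zero features cause unbounded harm).** *Fix $\kappa,\varepsilon_1>0$. Draw $n$ inputs from $\mathcal N(0,\kappa I_n/n)$, and append $(\gamma-1)n$ zeros to all training and test inputs. Let $\delta=\varepsilon_1/\sqrt n$. For every $R_*<\infty$ and all sufficiently large integers $\gamma$,*
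$$\lim_{n\to\infty}\mathbb P\big(R_0(m_\delta)>R_*\big)=1 .$$
*The predictions of the Bayes mean and of the mode of $q_\delta$ do not depend on $\gamma$.*

Informally, the unused coordinates of a draw inflate $\|\theta\|$. The cross term becomes a heavy penalty on $\sum_i|r_i|$, and the posterior is driven to interpolate the noise.

Appendix B reduces the posterior to three scalar equations. Appendix C proves inequalities satisfied by all their solutions, and Appendix D deduces Theorems 4.1–4.4.

## 5 Discussion and Related Work

**Adversarial training of point estimators.** Javanmard et al. (2020) give exact asymptotics for adversarially trained linear regression. Ribeiro et al. (2023) relate it to shrinkage methods, and prove that a small radius returns the minimum-norm interpolator when $X$ has full row rank. Their result is the closest precedent for the pull toward interpolation seen here. These works concern minimizers, which are unaffected by zero features, so they do not detect a threshold in the ambient dimension. Clarysse et al. (2022) prove that adversarial training can hurt robust accuracy in small-sample classification under attacks directed at the signal. Hao and Zhang (2024) and Peng and Yang (2026) show that interpolation harms robustness.

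**Bayesian defenses.** Wicker et al. (2021) and Arce et al. (2025) construct other robust forms of Bayesian inference. Zimmermann (2019) and Feng et al. (2024) find experimentally that reported robustness of Bayesian networks can disappear under stronger attacks. In our setting the attack and the inference are both exact, and the model is correct. Corollary 3.2 resembles the cold posterior effect (Wenzel et al., 2020).

**High-dimensional posteriors.** Appendix B uses the cavity method for log-concave measures (Shcherbina and Tirozzi, 2003; Talagrand, 2011). Barbier et al. (2021) obtain equations of the same form for isotropic designs and smooth losses of the residual, assuming that the solution is unique. Sáenz and Sur (2026) characterize posterior marginals in generalized linear models. Our loss is nonsmooth and couples each residual to $\|\theta\|$, so we give a full derivation, which does not require uniqueness. The main new step is the comparison of the solutions with the Bayes solution.

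**Other robust posteriors.** Sabanayagam et al. (2025) mention normalizing the adversarial likelihood over $y$. This does not remove the problem: at first order, it expands the mean for *all* $n$ and $d$ (Appendix A). Restricting the training adversary to the row space of $X$ does remove the first-order expansion. The posterior then factorizes over the row space and its complement, and Theorem 3.1 applies with $\operatorname{rank}X\le n$ in place of $d$.

## 6 Conclusion

In proportional Gaussian regression, the robust posterior reduces the sensitivity of the Bayesian prediction at every training radius if and only if $\lim d/n\le1$. Beyond this threshold its mean can lose to the Bayes mean against every attack, although its draws improve at first order. The mean and the draws should therefore be evaluated separately.

Our results assume a correctly specified prior, and those at constant radius assume a Gaussian design. We leave open whether Theorem 4.1 holds in expectation for every fixed design, and where the threshold lies for other exponential families.

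---

# Supplementary Material

## A Proof of the results in Section 3

**Proof of Theorem 3.1.** Let $r=Y-X\theta$ and $V=\|\theta\|\,\|r\|_1$. The $\delta$-derivative of a posterior moment is minus its covariance with $V+n\delta\|\theta\|^2$. By (3) and the Lipschitz representation in Section 2.2, all posterior moments are bounded by polynomials in $\|Y\|$, uniformly in $\delta$. We may therefore differentiate under $\mathbb E$.

When $\theta$ is drawn from $q_0$, the pair $(\theta,r)$ has the same joint law as $(\theta^*,\xi)$, namely $\mathcal N(0,I_{d+n})$. We have $\mathbb E\|\theta\|^3=(d+1)\mathbb E\|\theta\|$ and $\mathbb E|r_i|^3=2c$. By symmetry,
$$\mathbb EV=nc_d,\quad \mathbb E[V\theta\theta^\top]=c_d\Big(n+\frac nd\Big)I,\quad \mathbb E[Vrr^\top]=c_d(n+1)I,\quad\mathbb E[V\theta r^\top]=0 .$$
Since $C_0X^\top X=I-C_0$,
$$m_0=(I-C_0)\theta+C_0X^\top r,\qquad\theta-m_0=C_0\theta-C_0X^\top r .$$
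Substitution gives
$$\mathbb E[V(\theta-m_0)m_0^\top]=c_d\Big(\frac nd-1\Big)C_0(I-C_0),$$
$$\mathbb E\big[V\big((\theta-m_0)(\theta-m_0)^\top-C_0\big)\big]=c_d\Big(\frac ndC_0^2+C_0(I-C_0)\Big).$$
The two derivatives in the theorem are $-2$ times the first matrix and $-1$ times the second. ∎

**Proof of Corollary 3.2.** We have
$$\mathbb E\langle\|\theta-\theta^*\|^2\rangle=\operatorname{tr}C_0+\mathbb E\|m_\delta-m_0\|^2+\mathbb E\operatorname{tr}C_\delta .$$
At zero, the middle term has derivative zero and the last has negative derivative. The derivative of $\mathbb E\langle\|\theta\|^2\rangle$ is
$$c_d\big[(1-2n/d)\operatorname{tr}\big(C_0(I-C_0)\big)-(n/d)\operatorname{tr}C_0^2\big].$$
This is negative if $d\le2n$. If $d>2n$, at least $d-n$ eigenvalues of $C_0$ equal one. Then $\operatorname{tr}(C_0(I-C_0))\le n/4$ while $(n/d)\operatorname{tr}C_0^2>n/2$. ∎

**The normalized likelihood.** The derivative of $\log\int e^{-\ell_i}\,dy_i$ at $\delta=0$ is $-c\|\theta\|$. Normalization therefore replaces $V$ by $V-nc\|\theta\|$. The computation above gives
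$$\mathbb E[nc\|\theta\|(\theta-m_0)m_0^\top]=c_d\,\frac nd\,C_0(I-C_0).$$
The expected derivative of $m_\delta m_\delta^\top$ thus becomes $2c_dC_0(I-C_0)$, for all $n$ and $d$.

## B State equations for the robust posterior

Put $\alpha=1/\gamma$ and fix $\varepsilon\ge0$. Given $v,S,Q>0$, let $\lambda=\varepsilon\sqrt Q$. Define scalar random variables by $\omega\sim\mathcal N(0,S)$ and
$$p(r\mid\omega)\ \propto\ \exp\Big(-\frac{(|r|+\lambda)^2}2-\frac{(r-\omega)^2}{2v}\Big). \tag{5}$$
Let $\psi=r+\lambda\operatorname{sign}r$ and $g(\omega)=\mathbb E[\psi\mid\omega]$. Integration by parts and differentiation give
$$\omega-\mathbb E[r\mid\omega]=vg(\omega),\qquad \operatorname{Cov}(\psi,r\mid\omega)=vg'(\omega)>0. \tag{6}$$
Define
$$a=\mathbb E|r|,\quad b=\alpha\,\mathbb Eg'(\omega),\quad e=\alpha\,\mathbb Eg(\omega)^2,\quad u=\frac{\alpha\lambda(\lambda+a)}Q,\quad\tau=1+u. \tag{7}$$
With integrals taken against $H(d\eta)$, set
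$$f(\eta)=\frac{b\eta}{\tau+b\eta},\quad M=\int f,\quad\chi=\int\frac1{\tau+b\eta},\quad P=\int\frac{b^2\eta^2+e\eta}{(\tau+b\eta)^2}.$$
We call $(v,S,Q)$ a **state** if
$$v=\int\frac\eta{\tau+b\eta},\qquad S=1+\int\eta\,\frac{\tau^2+e\eta}{(\tau+b\eta)^2},\qquad Q=P+\chi. \tag{8}$$

**Lemma B.1 (Reduction to states).** *In the proportional setting, there is a nonempty compact set of states, all satisfying $Q\le Q_{\max}:=1+\frac\alpha2(1+\int\eta)$, with the following property. The distance from $(\|m_\delta\|^2/d,\,S(m_\delta))$ to the corresponding set of pairs $(P,S)$ tends to zero in probability.*

**Proof.** We drop the subscript $\delta$. For a polynomial $\varphi$, let $A=\varphi(\Sigma)$ and define
$$\mathsf P(\varphi)=m^\top Am/d,\qquad\mathsf M(\varphi)=m^\top A\theta^*/d,\qquad\mathsf C(\varphi)=\operatorname{tr}(AC)/d .$$
These are random measures on $[0,K]$, the second one signed. Let $o$ be the list of all their moments. Note that $\theta^{*\top}A\theta^*/d\to H(\varphi):=\int\varphi$ in probability.

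*Step 1: Compactness.* By (3), $\langle\|\theta\|^2\rangle/d\le Q_{\max}+o_P(1)$. The three measures thus have bounded total variation with probability tending to one. Pass to any subsequence along which they converge in law, and keep the same letters for the limits. Put
$$v=\mathsf C(\eta),\qquad Q=\mathsf P(1)+\mathsf C(1),\qquad S=1+(H-2\mathsf M+\mathsf P)(\eta).$$
We will show that $(v,S,Q)$ is almost surely a state, with $P=\mathsf P(1)$.

First, $v$ is bounded below. By (2) with $F=\Sigma(\theta-m)$ and Cauchy–Schwarz,
$$(\operatorname{tr}\Sigma)^2\le K\operatorname{tr}(\Sigma C)\,\langle\|\nabla U\|^2\rangle .$$
Moreover, $\|\nabla U\|\le\|\theta\|+(\|X\|_{\rm op}+\delta\sqrt n)\sqrt{2\mathcal L}$, and $\|X\|_{\rm op}$ is bounded with probability tending to one. Hence (3) gives $v\ge v_{\min}$ for a constant $v_{\min}>0$. Also $Q\ge v/K$.

*Step 2: Removing one sample.* A subscript $-$ refers to the posterior without sample $n$. Put $x=x_n$, $\omega=y_n-x^\top m_-$ and $\Lambda=\langle\ell_n\rangle_-$. By (1),
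$$\Lambda\le\omega^2+\|x\|^2+\varepsilon^2\langle\|\theta\|^2\rangle_-/d .$$
Since $x$ is independent of $(m_-,\theta^*)$, (3) shows that each moment of $\Lambda$ is bounded uniformly in $d$. By Jensen's inequality,
$$0\le\mathrm{KL}(q\,\|\,q_-)=-\langle\ell_n\rangle-\log\langle e^{-\ell_n}\rangle_-\le\Lambda-\langle\ell_n\rangle .$$
Therefore
$$\langle\ell_n\rangle\le\Lambda,\qquad\|m-m_-\|^2\le\mathcal W_2^2(q,q_-)\le2\Lambda. \tag{9}$$
Together with (3), this shows that $o-o_-\to0$ coordinatewise in probability.

*Step 3: The law of the last residual.* Let $\zeta=\theta-m_-$, $h=x^\top\zeta$ and $h_A=x^\top A\zeta$. We use the two-replica argument of Diaconis and Freedman (1984). For $B=t_1I+t_2A$ and an independent copy $\zeta'$,
$$\mathbb E_x\langle e^{ix^\top B\zeta}\rangle_-=\big\langle e^{-\zeta^\top B\Sigma B\zeta/2d}\big\rangle_-,\qquad
\mathbb E_x\big|\langle e^{ix^\top B\zeta}\rangle_-\big|^2=\big\langle e^{-(\zeta-\zeta')^\top B\Sigma B(\zeta-\zeta')/2d}\big\rangle_- .$$
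The exponents have means $-v_B/2$ and $-v_B$, where $v_B=\operatorname{tr}(B\Sigma BC_-)/d$. By (1), their variances are $O(1/d)$. It follows that $\langle e^{ix^\top B\zeta}\rangle_--e^{-v_B/2}\to0$ in $L^2$.

We also have $\langle h^2+h_A^2\rangle_-\le\|x\|^2+\|Ax\|^2=O_P(1)$. Hence the law of $(h,h_A)$ under $q_-$ approaches a centered Gaussian law, in bounded-Lipschitz distance and in probability. In that law, $h$ has variance $v$ and its covariance with $h_A$ is $\mathsf C(\eta\varphi)$. By (1), $L:=\delta\|\theta\|$ concentrates at $\lambda$. In this step, all parameters are evaluated at $o_-$.

Now reweight by $e^{-\ell_n}=e^{-(|r_n|+L)^2/2}$, where $r_n=\omega-h$, and put $\psi_n=r_n+L\operatorname{sign}r_n$. The normalizing constant is at least $e^{-\Lambda}$. The weighted integrands needed below are bounded by a constant times $1+|h_A|$. They are continuous off $\{r_n=0\}$, which is null for the Gaussian law because $v>0$. So $r_n$ has the asymptotic law (5), and $h_A$ has asymptotic conditional mean $\mathsf C(\eta\varphi)(\omega-r_n)/v$. By (6), up to errors $o_P(1)$,
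$$\langle|r_n|\rangle=\mathbb E[\,|r|\mid\omega],\quad\langle\psi_n\rangle=g(\omega),\quad\langle h_A\rangle=\mathsf C(\eta\varphi)g(\omega),\quad\operatorname{Cov}_q(\psi_n,h_A)=-\mathsf C(\eta\varphi)g'(\omega). \tag{10}$$

*Step 4: Closing the equations.* Identity (2) reads
$$\frac{\operatorname{div}F}d=\frac{\langle F^\top\theta\rangle}d+\frac1d\sum_{i=1}^nG_i,\qquad G_i=\Big\langle(|r_i|+L)L\frac{F^\top\theta}{\|\theta\|^2}\Big\rangle-\langle\psi_i\,x_i^\top F\rangle. \tag{11}$$
We apply it to $F=A\theta^*$, $F=Am$ and $F=A(\theta-m)$. In each case,
$$|G_n|\le\sqrt{2\Lambda}\,\big(\varepsilon\langle\|F\|^2/d\rangle^{1/2}+\langle(x^\top F)^2\rangle^{1/2}\big).$$
The last square root is at most $|x^\top A\theta^*|$, $|x^\top Am_-|+\|Ax\|\sqrt{2\Lambda}$ and $\|Ax\|$, respectively. Thus $G_n$ is bounded in $L^2$.

By (1), both $F^\top\theta/d$ and $\|\theta\|^2/d$ concentrate under $q$. Also $L|F^\top\theta|/\|\theta\|^2\le\varepsilon\|F\|/\sqrt d$, whose posterior moments are $O_P(1)$. Up to $o_P(1)$, the first term of $G_n$ is therefore
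$$\lambda\big(\lambda+\mathbb E[\,|r|\mid\omega]\big)\,\frac{\langle F^\top\theta\rangle}{dQ}.$$
By (10), and again up to $o_P(1)$, the quantity $\langle\psi_nx^\top F\rangle$ equals, respectively,
$$g(\omega)\,x^\top A\theta^*,\qquad g(\omega)\,x^\top Am_-+\mathsf C(\eta\varphi)g(\omega)^2,\qquad-\mathsf C(\eta\varphi)g'(\omega).$$
Given $\theta^*$ and the other samples, $(\omega,x^\top A\theta^*,x^\top Am_-)$ is centered Gaussian. In the limit, $\omega$ has variance $S$. Its covariances with the other two entries are $(H-\mathsf M)(\eta\varphi)$ and $(\mathsf M-\mathsf P)(\eta\varphi)$.

Multiply (11) by a bounded Lipschitz function $\Phi$ of finitely many coordinates of $o$, and take expectations. By exchangeability, the sum can be replaced by $nG_n$. By Step 2, $\Phi(o)$ can be replaced by $\Phi(o_-)$. Pass to the limit using uniform integrability, and apply Gaussian integration by parts. Since $\Phi$ is arbitrary, almost surely, for all polynomials $\varphi$,
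$$\begin{aligned}
\tau\mathsf M(\varphi)&=b\,(H-\mathsf M)(\eta\varphi),\\
\tau\mathsf P(\varphi)&=b\,(\mathsf M-\mathsf P)(\eta\varphi)+e\,\mathsf C(\eta\varphi),\\
H(\varphi)&=\tau\mathsf C(\varphi)+b\,\mathsf C(\eta\varphi).
\end{aligned}$$
Polynomials are dense in the continuous functions on $[0,K]$. So the densities of $\mathsf M,\mathsf C,\mathsf P$ with respect to $H$ are the integrands defining $M,\chi,P$. This proves (8).

Finally, every state satisfies $v\le K\min(1,Q)$ and $1\le S\le1+K(1+Q)$. The quantities in (7) are continuous in $(v,S,Q)$, by dominated convergence. The states with $v\ge v_{\min}$ and $Q\le Q_{\max}$ therefore form a compact set, and it supports every subsequential limit. ∎

## C Inequalities for states

Fix a state. Put $w=v/(1+v)$ and $\mu=(1-w)\omega$, and let $\rho^2=(1-w)^2S$ be the variance of $\mu$. The density (5) is proportional to $\exp(-(r-\mu)^2/2w-\lambda|r|)$.

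Let $s(\mu)=\mathbb E[\operatorname{sign}r\mid\mu]$ and $\bar r(\mu)=\mathbb E[r\mid\mu]$. Both functions are odd, and
$$\bar r=\mu-\lambda ws,\quad g=\mu+\lambda(1-w)s,\quad ws'=\operatorname{Cov}(\operatorname{sign}r,r\mid\mu)>0,\quad w\bar r'=\operatorname{Var}(r\mid\mu)>0. \tag{12}$$
Define
$$k=\mathbb Es'>0,\qquad t=\mathbb E\bar r'=1-\lambda wk\in(0,1],\qquad p=t+\lambda k\ge1,\qquad N=\mathbb E(s-k\mu)^2 .$$
Here $N>0$, because $s$ is bounded. Since $\mathbb E[\mu s]=\rho^2k$, we obtain
$$\mathbb Es^2=\rho^2k^2+N,\qquad b=\alpha(1-w)p,\qquad e=\alpha\big(\rho^2p^2+\lambda^2(1-w)^2N\big). \tag{13}$$
Lastly, define $z$ by $S=1+v(1+z)$, and put $D=zt-\lambda k$. Direct substitution gives
$$\rho^2=(1-w)(1+wz),\qquad w+\rho^2=1+w(1-w)z,\qquad w+\rho^2t=1+w(1-w)D. \tag{14}$$

We repeatedly use Chebyshev's association inequality: two nondecreasing functions of one real random variable are nonnegatively correlated.

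**Lemma C.1 (Scalar bounds).** *Let $\lambda>0$. Then:*

(a) $a=k(w+\rho^2t)-\lambda wN$ *and* $a\le c\sqrt{w+\rho^2}$.

(b) $t-wk^2\ge t(\rho^2k^2+N)$.

(c) *The ratio $\nu=N/(\rho^2k^2)$ satisfies $(1-t)\nu\le t/3$ and $\nu\le t$.*

(d) *If $z\ge0$, then $t/k\le\frac94+\frac{3z}{4\lambda}$.*

**Proof.** (a) By (12), $wk=a-\mathbb E[s\bar r]=a-\rho^2kt+\lambda wN$. For the bound, reweighting $\mathcal N(\mu,w)$ by $e^{-\lambda|r|}$ lowers the mean of $|r|$. Now average over $\mu$.

(b) By (12) and Cauchy–Schwarz,
$$(wk)^2\le\mathbb E\operatorname{Var}(\operatorname{sign}r\mid\mu)\ \mathbb E\operatorname{Var}(r\mid\mu)=(1-\mathbb Es^2)\,wt .$$
Rearrange and use (13).

(c) The Hermite expansion of $s-k\mu$ has only degrees three and higher, so $N\le\rho^2\operatorname{Var}(s')/3$. By (12), $0<s'<1/(\lambda w)$. Hence
$$\operatorname{Var}(s')\le\frac k{\lambda w}-k^2=\frac{k^2t}{1-t}.$$
This proves the first claim, and also the second when $t\le2/3$. It remains to show that $\nu<2/3$.

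The function $e^{-\lambda|r|}$ is a positive mixture of centered Gaussian kernels (Andrews and Mallows, 1974). Given $\mu$, the law of $r$ is thus a mixture of the laws $\mathcal N(\beta\mu,\beta w)$ with $0<\beta<1$. The mixing weights depend on $\mu$ only through the tilt $e^{\beta\mu^2/2w}$. Therefore $\bar r/\mu=\mathbb E[\beta\mid\mu]$ is nondecreasing on $\mu>0$, and $s/\mu$ is nonincreasing there.

Let $T=|\mu|$. Chebyshev's inequality, first under the law weighted by $T$ and then unweighted, gives
$$\mathbb ET\ \mathbb E[s(T)^2]\le\mathbb E[Ts(T)]\ \mathbb Es(T),\qquad\mathbb ET\ \mathbb Es(T)\le\mathbb E[Ts(T)].$$
Since $\mathbb ET=c\rho$ and $\mathbb E[Ts(T)]=\rho^2k$, we get $\mathbb Es^2\le\rho^2k^2/c^2$. That is, $\nu\le\pi/2-1<2/3$.

(d) The ratio $J=\bar r/s$ is nondecreasing in $|\mu|$, and $s/\mu$ is nonincreasing in $|\mu|$. Chebyshev's inequality under the law weighted by $\mu^2$ gives
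$$\frac tk=\frac{\mathbb E[\mu^2(s/\mu)J]}{\mathbb E[\mu^2(s/\mu)]}\le\mathbb E\big[Z^2J(\rho|Z|)\big],\qquad Z\sim\mathcal N(0,1).$$
For $\mu>0$, $J(\mu)$ is the mean of the density on $r>0$ proportional to $\sinh(\mu r/w)e^{-r^2/2w-\lambda r}$. Integration by parts and $x\coth x\le1+x$ bound its second moment by $2w+(\mu-\lambda w)J$. Hence $J(\mu)\le\sqrt{2w}+(\mu-\lambda w)_+$.

By (14), $\rho\le\sqrt{1-w}+\sqrt{wz}$. Also $\sqrt{wz}\,|Z|\le\lambda w+zZ^2/(4\lambda)$. Using $\mathbb E|Z|^3=2c$ and $\mathbb EZ^4=3$,
$$\frac tk\le\sqrt{2w}+2c\sqrt{1-w}+\frac{3z}{4\lambda}.$$
The first two terms sum to at most $\sqrt{2+8/\pi}<9/4$. ∎

Let $\mathcal M(\beta)=\int\beta\eta/(1+\beta\eta)$, which is strictly increasing. Let $b_0>0$ solve $\mathcal M(b_0)+b_0=\alpha$, and put $P_0=\mathcal M(b_0)$ and $S_0=\alpha/b_0$.

**Lemma C.2 (Comparison with the Bayes state).** *Every state satisfies the following.*

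(a) *$z-u$ has the same sign as $\lambda^2N-pD$.*

(b) *For some $\tilde\chi$ with $0<\tilde\chi\le\chi\le1/\tau$,*
$$P=M+\tilde\chi(z-u),\qquad Q=1-u\chi+\tilde\chi(z-u).$$

(c) *If $ut<\lambda k$, then $M>P_0$. If $\varepsilon=0$, then $(P,S)=(P_0,S_0)$.*

(d) *If $\varepsilon>0$, then $z>0$, $\ Q\ge1/(1+2u)$, $\ S>S_0$, and $2M-P<P_0$.*

**Proof.** We have $M=bv=1-\tau\chi$. Put $\vartheta=\int f^2/M$. By Jensen's inequality, $M\le\vartheta<1$.

(a) From (8), $v(z-u)=S-1-\tau v=(e-\tau b)\int f^2/b^2$. Equivalently,
$$z-u=(e/b-\tau)\vartheta .$$
Therefore $e/b-(1+z)=(z-u)(1/\vartheta-1)$. On the other hand, (13) and (14) give
$$e-(1+z)b=\alpha(1-w)^2(\lambda^2N-pD).$$

(b) We have $P-M=(e/b-\tau)\int f(1-f)/\tau$. So the first identity holds with
$$\tilde\chi=\frac{M(1-\vartheta)}{\tau\vartheta}\le\frac{1-M}\tau=\chi .$$
The second follows from $Q=P+\chi$.

(c) By (13), $M=\alpha wp$. Since $1-wp=(1-w)t$, we get $\alpha-M=bt/p$. With $\beta=b/\tau$, this reads
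$$M=\mathcal M(\beta),\qquad\mathcal M(\beta)+\beta\,\frac{\tau t}p=\alpha .$$
If $ut<\lambda k$, then $\tau t<p$. So $\beta>b_0$ and $M>P_0$.

If $\varepsilon=0$, then $\tau=t=p=1$ and $b=b_0$. By (a), $z$ has the sign of $-z$, so $z=0$. Hence $P=M=P_0$ and $S=1+v=\alpha/b_0$.

(d) Here $\lambda,u>0$. If $z\le u$, then (a) gives $D>0$ and hence $z>0$. So $z>0$ in every case. Now (b) gives $Q\ge1-2u\chi\ge1-2uQ$, which is the second claim.

Put $\beta=\alpha/S$. By (13) and $N>0$, we have $b^2/e<\beta$. Cauchy–Schwarz gives
$$\frac{\tau^2+e\eta}{(\tau+b\eta)^2}\ge\frac1{1+b^2\eta/e}\ge\frac1{1+\beta\eta}, \tag{15}$$
and the last inequality is strict for $\eta>0$. Integrating against $\eta\,H(d\eta)$ yields $S-1>\mathcal M(\beta)/\beta$, that is, $\mathcal M(\beta)+\beta<\alpha$. So $\beta<b_0$ and $S>S_0$. Integrating (15) against $H$ then yields
$$1-2M+P\ge1-\mathcal M(\beta)>1-P_0.\qquad∎$$

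## D Proof of Theorems in Section 4

By Lemmas B.1 and C.2(c), $(\|m_0\|^2/d,\,S(m_0))\to(P_0,S_0)$ in probability. For $\varepsilon>0$, every state has $S>S_0$. Strict inequalities on a compact set of states hold with a uniform margin. In view of (4), Theorems 4.1–4.3 therefore reduce to finding the sign of $P-P_0$.

We record a consequence of (7) and Lemma C.2(d):
$$\gamma u=\varepsilon^2+\frac{\varepsilon a}{\sqrt Q}\le\varepsilon^2+\varepsilon a\sqrt{1+2u}. \tag{16}$$

### D.1 Every radius shrinks the mean (Theorem 4.1)

Let $\alpha\ge1$, and suppose that $z\ge u$. Since $u\tilde\chi<1$, Lemma C.2(b) gives
$$\lambda(\lambda+a)\le uQ\le u+u\tilde\chi(z-u)\le z .$$
Insert this into $D=zt-\lambda k$. Using Lemma C.1(a), (14) and $\lambda wk=1-t$,
$$D\ \ge\ \lambda^2(t-wk^2-wtN)+(1-w)t(1-t)D .$$
By Lemma C.1(b) and (c),
$$t-wk^2-wtN\ge t\rho^2k^2\ge N .$$
Since $0<(1-w)t(1-t)<1$, it follows that $D>\lambda^2N$. As $p\ge1$, Lemma C.2(a) gives $z<u$, a contradiction.

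Thus $z<u$, and $P<M$ by Lemma C.2(b). Lemma C.2(d) now gives $P<2M-P<P_0$. ∎

### D.2 The Bayes mean dominates (Theorem 4.2)

It suffices to prove $ut<\lambda k$. Indeed, $z\le u$ would then give $D<0$, contradicting Lemma C.2(a). So $z>u$, and Lemma C.2(b) and (c) give $P>M>P_0$.

Suppose instead that $\lambda k\le ut$. We derive a contradiction in four steps.

*Step 1: $z\le3u$.* We may assume $z>u$. Then $zt\le\lambda k+\lambda^2N/p$ by Lemma C.2(a). By (14),
$$\lambda^2\rho^2k^2=(p-1)\big(\lambda k+(1-t)z\big).$$
Lemma C.1(c) therefore gives
$$\lambda^2N/p\le\nu\lambda k+\nu(1-t)z\le\lambda k+tz/3 .$$
Hence $z\le3\lambda k/t\le3u$. By (14), also $w+\rho^2\le1+3u/4$.

*Step 2: $\lambda\le3u$.* By Lemma C.1(d) and Step 1,
$$\frac\lambda u\le\frac tk\le\frac94\Big(1+\frac u\lambda\Big).$$
If $\lambda>3u$, the left side exceeds 3 and the right side is below 3.

*Step 3: $\sqrt\gamma-1\le6u$.* By Lemma C.1(a), $\lambda a\le\lambda k(w+\rho^2)\le u(1+3u/4)$. Thus
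$$\gamma uQ=\lambda^2+\lambda a\le u(1+39u/4).$$
Since $Q\ge1/(1+2u)$, we get $\gamma\le(1+2u)(1+39u/4)\le(1+6u)^2$.

*Step 4: The contradiction.* By (16), Lemma C.1(a) and $c<0.8$,
$$\gamma u\le\varepsilon^2+c\,\varepsilon\sqrt{(1+3u/4)(1+2u)}\le\varepsilon^2+0.8\,\varepsilon+1.1\,\varepsilon u .$$
The hypothesis $\varepsilon\le\gamma^{1/4}(\sqrt\gamma-1)/5$ and Step 3 give $\varepsilon/u\le1.2\,\gamma^{1/4}$. Dividing by $u$,
$$\gamma\le1.2\,\gamma^{1/4}\varepsilon+0.96\,\gamma^{1/4}+1.1\,\varepsilon\le0.46\,(\gamma-\sqrt\gamma)+0.96\sqrt\gamma<\gamma.\qquad∎$$

### D.3 Optimality of the range (Theorem 4.3)

Suppose that, along a sequence $\kappa\to0$, there are states with $Q\le Q_{\max}$ and $P\ge P_0$. Then $v\to0$ and $S\to1$. The quantities $\lambda$ and $a$ are bounded, and so is $u$ by (16). Pass to a subsequence along which $\lambda$ and $\tau$ converge, and use the same letters for the limits.

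As $w\to0$, we have $s(\mu)\to\operatorname{sign}\mu$. So $k\to c$, $N\to1-c^2$, $t\to1$ and $a\to c$. By (13), $b$ is bounded and $e\to\alpha(1+2c\lambda+\lambda^2)$. It follows that
$$Q\to\frac1\tau,\qquad\frac P\kappa\to\frac{\alpha(1+2c\lambda+\lambda^2)}{\tau^2},\qquad\frac{P_0}\kappa\to\alpha .$$
With $j=\lambda^2+c\lambda$, the limits therefore satisfy
$$\varepsilon^2=\lambda^2\tau,\qquad\gamma(\tau-1)=j\tau,\qquad\tau^2\le1+2j .$$
In particular, $\lambda>0$ and $\tau>1$. The last two relations give $\gamma\ge\tau(\tau+1)/2$, so $\tau\le\sqrt{2\gamma}$. They also give
$$\gamma=j+\frac j{\tau-1}\ge j+1\ge\Big(1+\frac{c\lambda}2\Big)^2,$$
so $\lambda\le\sqrt{2\pi}\,(\sqrt\gamma-1)$. Hence $\varepsilon=\lambda\sqrt\tau\le2^{1/4}\sqrt{2\pi}\,\Gamma<3\Gamma$, contrary to the hypothesis. ∎

### D.4 Zero features cause unbounded harm (Theorem 4.4)

For every $\delta\ge0$, the minimizer of $U$ sets the appended coordinates to zero. Its other coordinates solve the unpadded problem. This proves the claims about the mode and about $m_0$, which is the mode at $\delta=0$.

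The padded model is an instance of the proportional setting, with $\varepsilon=\varepsilon_1\sqrt\gamma$. The law $H$ has mass $\alpha$ at $\kappa\gamma$ and the remaining mass at zero. By Lemma B.1, it suffices to rule out a sequence of states with $\gamma\to\infty$ and $S$ bounded.

Along such a sequence, $a$ is bounded by Lemma C.1(a), and $u$ is bounded by (16). Hence
$$\lambda\ge\varepsilon_1\sqrt{\gamma/(1+2u)}\to\infty .$$
Write $f=f(\kappa\gamma)$. From $M=\alpha f=\alpha wp$ and (8),
$$1-f=(1-w)t,\qquad v=\frac{\kappa(1-f)}\tau,\qquad S\ge1+\frac{\alpha f^2e}{b^2}\ge1+f^2S .$$
The last inequality gives $1-f\ge1/(2S)$. So $t$, $v$ and $w$ are bounded away from zero, and $z\le S/v$ is bounded. But $k\le1/(\lambda w)\to0$, and Lemma C.1(d) then forces $t\to0$. This is a contradiction. ∎
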